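# Delay Limits of Memoryless Scheduling with Single-bit State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue nonemptiness-based (QNB) scheduler sees only which queues are empty. Mohan, Gopalan and Kumar showed that such a scheduler can be delay optimal at all arrival rates on a path of three links, but not on a path of four. We ask how much delay must be lost.

We compare a memoryless, possibly randomized QNB policy that does not know the traffic with the best policy that does. Arrivals come in batches, independent across queues and i.i.d. over time. The largest batch size may vary between instances, and some rates may be zero. With $B^*$ denoting the optimal mean backlog, we prove the following.

- A QNB policy can stay within a constant factor of $B^*$ if and only if the conflict graph has no induced four-vertex path or cycle. On every other graph, every QNB policy has worst-case backlog $\Omega((B^*)^2)$.
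- The exponent 2 is exact for every path with at least four links and every linear array of at least four cliques.
- On $N$-vertex chordal graphs, where QNB policies achieve full throughput, the largest unavoidable exponent is $\Theta(N)$. It occurs on a line with two-hop interference.

On that line, for $N\ge46$, a factor $\Omega(\log B^*)$ is lost even with Bernoulli arrivals. We also determine which graphs admit a uniformly delay-optimal policy.

## I. Introduction

A small sensor can ill afford to report its backlog in every slot. This is an obstacle to the MaxWeight scheduler of Tassiulas and Ephremides [2], which attains maximum throughput by using every queue length. It motivates schedulers that need one bit per queue and store nothing between slots.

Such schedulers can work very well. Building on [3], Mohan, Gopalan and Kumar [1] construct throughput-optimal QNB policies for short paths, short linear arrays of cliques, and stars of cliques. They prove that one of these policies minimizes the total backlog on the three-link path. For paths with $N\ge4$ links, they show that no QNB policy is delay optimal at all rates. They do not quantify the loss, and they leave open whether more state information would restore optimality. Their simulations suggest that the loss is small.

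Other work on these policies has concentrated on throughput. Maximum size matching can be unstable in switches [5], [6]. The priority bound of Li and Negi [4] implies that a fixed priority order gives rate stability throughout the capacity region of a chordal graph. On the delay side, Markakis, Modiano and Tsitsiklis [7], [8] show that under MaxWeight a heavy-tailed flow can impose infinite mean delay on other flows. We borrow their idea of following one large burst through the network. Our arrivals are bounded, and our lower bounds cover every memoryless single-bit policy.

An example shows the mechanism. Take a path $a,b,c,d$, and suppose that the pair $\{c,d\}$ carries load $1-\varepsilon$. A batch of $x$ packets arrives at $b$, which has spare capacity. Leaving the batch to drain there costs about $x^2$ packet-slots. A policy that favours $b$ instead builds a backlog of order $x$ in $\{c,d\}$, which costs about $x^2/\varepsilon$. A policy that favours $c$ fails on the mirror image. In longer networks we will make the same burst pass through many cliques, each with much less spare capacity than the last.

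### A. Contributions and Organization

- Sec. II defines the *delay exponent* of a conflict graph. Sec. III develops two tools for lower bounds.
- Sec. IV classifies the graphs on which delay can be optimal (Prop. 5) or within a constant factor of optimal (Thm. 6 and Cor. 7). The second class consists exactly of the graphs on which Property $\mathcal P$ of [1] can be enforced.
- Sec. V shows that the Top-Down policy of [1] attains the best exponent, namely 2, on paths and linear arrays of length at least four (Thm. 8).
- Sec. VI shows that the largest exponent among $N$-vertex chordal graphs lies between $(N-22)/40$ and $N$ (Thms. 9 and 11). It also gives the Bernoulli lower bound (Thm. 12).

The longer proofs are in the Appendix.

## II. The Scheduling Problem: Model and Benchmarks

### A. The Queueing Model

The queues are the $N$ vertices of a conflict graph $G$ with vertex set $V$. They evolve as
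$$Q(t+1)=Q(t)-D(t)+A(t+1),$$
where $D(t)$ is the indicator of an independent set of nonempty queues. Unless stated otherwise, $Q(0)=0$. For a vector $z$ and $K\subseteq V$, write $z_K=\sum_{v\in K}z_v$. Let $A_K(s,t]$ count the arrivals to $K$ at times $s+1,\dots,t$. The capacity region $\Lambda$ is the convex hull of the indicators of independent sets.

A *traffic* consists of independent, bounded, nonnegative integer variables $A_v(t)$, identically distributed in $t$. Their means $\lambda_v$ must satisfy $\lambda\in\rho\Lambda$ for some $\rho<1$. As in the delay arguments of [1], a queue may be *silent*, meaning $\lambda_v=0$. Write $\sigma_v^2$ for the variance of $A_v(t)$, and $\sigma_K^2=\sum_{v\in K}\sigma_v^2$. Since $A_K^2\ge A_K$,
$$\sigma_K^2\ge\lambda_K(1-\lambda_K).\tag{1}$$

A clique $K$ has *slack* $\varepsilon_K=1-\lambda_K$. Let $U_K(t)=1-D_K(t)$ indicate that $K$ is idle in slot $t$. Then
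$$\mathbb EQ_K(T)=Q_K(0)+\sum_{t<T}\mathbb EU_K(t)-\varepsilon_KT.\tag{2}$$

Let $\zeta(t)$ be the set of nonempty queues. A *QNB policy* assigns to each $S\subseteq V$ a distribution on the independent subsets of $S$. In slot $t$ it draws afresh from the distribution for $\zeta(t)$. For each $S$ we fix a most likely schedule $I(S)$, which has probability at least $2^{-|S|}$.

### B. Performance Metric

Write $\overline X=\limsup_T\frac1T\sum_{t<T}\mathbb EX(t)$. The mean backlog of a policy $\pi$ is $B_\pi=\overline{Q_V}$. Let $B^*$ be its infimum over all causal policies, which may use the whole history and the law of the traffic. A policy is *throughput optimal* if $B_\pi<\infty$ for every traffic.

**Definition.** The *delay exponent* $e(G)$ is the infimum of the numbers $e$ for which some QNB policy $\pi$ and constant $C$ satisfy $B_\pi\le C(1+B^*)^e$ for every traffic. It is infinite if no such number exists.

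The next two lemmas are standard. The identity in the first is a form of work decomposition [9].

**Lemma 1.** For a clique $K$, put $w_K=\big(\sigma_K^2+\lambda_K(1-\lambda_K)\big)/(2\varepsilon_K)$. Then $B^*\ge w_K$, and hence
$$\sigma_K^2\le2\varepsilon_KB^*.\tag{3}$$
Under any policy with $\sup_t\mathbb EQ_K(t)^2<\infty$,
$$\overline{Q_K}=w_K+\overline{Q_KU_K}/\varepsilon_K.\tag{4}$$

*Proof.* The expected increment of $Q_K^2$ in one slot is
$$-2\varepsilon_K\mathbb EQ_K+2\mathbb E[Q_KU_K]+\sigma_K^2+\lambda_K^2+(1-2\lambda_K)\mathbb ED_K.$$
The time average of these increments tends to $0$, and that of $\mathbb ED_K$ tends to $\lambda_K$. This gives (4).

A work-conserving single server fed by $A_K$ has bounded second moments and is idle only when empty. Its mean backlog is therefore $w_K$. Its backlog is a pathwise lower bound on $Q_K$ under every policy. ∎

**Lemma 2.** If $\mu\in\Lambda$ and $\mu_v>\lambda_v$ for every nonsilent $v$, then
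$$B^*\le\sum_{v:\lambda_v>0}\frac{\sigma_v^2}{\mu_v-\lambda_v}.$$

*Proof.* Offer service to an i.i.d. sequence of independent sets with marginals $\mu$. Each nonsilent queue is a reflected random walk with bounded steps and negative drift. The expansion above gives it mean backlog $\big(\sigma_v^2+\lambda_v(1-\lambda_v)\big)/\big(2(\mu_v-\lambda_v)\big)$. Now apply (1). ∎

In particular, $B^*$ is finite for every traffic.

### C. Classes of Conflict Graphs

A *linear array of cliques* is a path whose vertices have been replaced by cliques, with consecutive cliques completely joined. We write $P_4$ and $C_4$ for the four-vertex path and cycle. We use two classical facts.

- A graph has no induced $P_4$ or $C_4$ exactly when its vertices can be arranged in a rooted forest so that two vertices are adjacent if and only if one is an ancestor of the other [11], [13]. Its maximal cliques are the root-to-leaf paths. Stars of cliques are examples.
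- A chordal graph has a vertex order in which the earlier neighbours of every vertex form a clique. Such a graph is perfect, so $\Lambda=\{z\ge0:z_K\le1\text{ for all cliques }K\}$ [11], [12].

## III. QNB Scheduling: Two Tools for Lower Bounds

The first tool turns the response to one burst into a bound on long-run backlog. Fix a QNB policy $\pi$ and a Bernoulli *background* traffic in which a queue $b$ is silent. An *$(x,L)$-state* is a state with $Q_b\ge x$, $Q_V\le x+L$, and all other silent queues empty.

**Lemma 3 (Rare bursts).** Let $K\not\ni b$ be a clique with slack $\varepsilon$, and let $\tau,\beta>0$ and $0<\kappa\le1$. Suppose that, for every $L$ and all sufficiently large $x$, the background system started in any $(x,L)$-state satisfies
$$\mathbb EQ_K(\lfloor\tau x\rfloor)\ge\kappa x.$$
Add to the background a batch of $x$ packets at $b$ with probability $\beta/x^2$ in each slot. Then, for all sufficiently large $x$,
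$$B_\pi\ge\frac{\beta\kappa^2}{16\varepsilon}.$$

The added stream has variance at most $\beta$, and its rate $\beta/x$ tends to zero. The proof is in Appendix A.

The second tool chooses rates that force a policy to encounter specified occupancy sets. It extends the use of fresh arrivals in the instability examples of [1], [5].

**Lemma 4 (Draining).** Let $y_1,\dots,y_n$ be distinct vertices outside a nonempty set $Z$, where $n\ge0$. Put $Z_j=Z\cup\{y_j,\dots,y_n\}$, and suppose that $y_j\in I(Z_j)$ for $1\le j\le n$. With $m=|Z|+n$, set
$$p=2^{-m-1},\qquad\alpha=\frac{p^2}{8m},\qquad\eta=\frac{p\,\alpha^{2^n}}4.$$
Give $y_j$ Bernoulli arrivals of rate $\alpha_j=\alpha^{2^{n-j}}$, and keep the queues outside $Z_1$ empty.

Suppose that, at each time $t=1,\dots,T$, all queues of $Z$ are nonempty with probability at least $p$, conditionally on the past and on the arrivals to the $y_j$ at time $t$. If $T\ge Q_{y_j}(0)/\alpha_j$ for all $j$, then
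$$\sum_{t=1}^T\mathbb P(\zeta(t)=S)\ge\eta T\qquad\text{whenever }Z\subseteq S\subseteq Z_1.$$

*Proof.* Let $E_j(t)$ be the event that $j$ is the least index for which $y_j$ still holds a packet after service in slot $t$. On this event, $\zeta(t+1)=Z_j$ provided that all of $Z$ is nonempty and the next arrivals among the $y$'s go exactly to $y_{j+1},\dots,y_n$.

We have $\prod_{i>j}\alpha_i=\alpha_j/\alpha$ and $\prod_i(1-\alpha_i)\ge1/2$. Given $E_j(t)$, queue $y_j$ is therefore served in slot $t+1$ with probability at least $p^2\alpha_j/(2\alpha)$. Its expected number of departures through slot $T$ is at most $Q_{y_j}(0)+\alpha_jT\le2\alpha_jT$. Hence
$$\sum_{t<T}\mathbb P(E_j(t))\le\frac{4\alpha T}{p^2}=\frac T{2m}.$$

In expectation, at least $T/2$ of the slots $0,\dots,T-1$ thus end with every $y_j$ empty. After such a slot, the next occupancy set is $S$ with probability at least $(p/2)\prod_i\alpha_i\ge2\eta$. ∎

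## IV. General Conflict Graphs: Optimal and Nearly Optimal Delay

Following [1], call a policy *uniformly delay optimal* if it stochastically minimizes $Q_V(t)$ for every $t$, every initial state and every Bernoulli traffic. Such a policy may use queue lengths and the entire history, but the same policy must work at all rates.

**Proposition 5.** A uniformly delay-optimal policy exists if and only if every component of $G$ has at most two maximal cliques. In that case a QNB policy is optimal on every sample path.

*Proof.* For sufficiency we may treat each component separately. A complete component only needs to be served whenever it is nonempty.

Suppose that a component has two maximal cliques $K,K'$. Apply the three-link rule of [1], [3] to the classes $K\setminus K'$, $K\cap K'$ and $K'\setminus K$. It serves both outer classes if both are nonempty. Otherwise it serves the middle class if possible, and failing that any nonempty class.

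Each of $K,K'$ is served whenever it is nonempty, so its backlog after service is pathwise minimal. If fewer than two packets leave in a slot, an outer class is empty. The total backlog after service then equals one of these two minimal backlogs, so it is minimal. If two packets leave, no policy serves more. Induction on the slot proves optimality.

For necessity, a component with at least three maximal cliques contains an induced $P_4$, $C_4$ or three-leaf star, by the forest description in Sec. II-C.

For a path or cycle $a,b,c,d$, start with one packet at each of $b,c$. Suppose that only $d$ receives arrivals. Serving $c$ and then $\{b,d\}$ leaves nothing after two slots, and any other first decision leaves a packet with positive probability. So $c$ must be served first. If only $a$ receives arrivals, $b$ must be served first, a contradiction.

For the star, start with one packet at the centre and at each of two leaves. Let only the third leaf receive arrivals. Optimality after one slot requires serving the leaves. Optimality after two slots requires serving the centre first. ∎

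Thus no amount of state information restores uniform optimality on four links. For QNB policies, even approximate optimality fails there.

**Theorem 6.** There are absolute constants $c_0,M_0>0$ with the following property. If $G$ contains an induced $P_4$ or $C_4$, then for every QNB policy $\pi$ and every $M\ge M_0$ some traffic satisfies
$$B^*\le M,\qquad B_\pi\ge c_0M^2.$$

*Proof.* Let $a,b,c,d$ be the path or cycle, and silence all other queues. Start from $S=\{a,b,c,d\}$. As long as $I(S)$ contains $a$ or $d$, delete one such vertex from $S$. This produces $y_1,\dots,y_n$ with $n\le2$, and a final set $Z\supseteq\{b,c\}$ with $I(Z)\subseteq\{b,c\}$. Since $b$ and $c$ conflict, we may assume by symmetry that $I(Z)$ misses $K=\{c,d\}$.

Give the deleted vertices the rates of Lemma 4, in which $p=1/32$. Give each undeleted member of $\{a,d\}$ rate $1/4$. For $0<\varepsilon\le p\eta/2$, give $c$ rate $1-\lambda_d-\varepsilon\ge1/2$. These Bernoulli streams form the background.

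Start in an $(x,L)$-state and let $T=\lfloor x/2\rfloor$. Queue $b$ stays nonempty through time $T$. Fresh arrivals make the rest of $Z$ nonempty with probability at least $1/32$. For large $x$, Lemma 4 shows that $K$ is idle in at least $p\eta(T-1)$ of the slots $1,\dots,T-1$, in expectation. By (2),
$$\mathbb EQ_K(T)\ge p\eta(T-1)-\varepsilon T\ge\kappa x,\qquad\kappa=p\eta/8.$$
Lemma 3 with $\beta=1/\varepsilon$ gives $B_\pi\ge\kappa^2/(16\varepsilon^2)$.

For the benchmark, mix the schedules $\{a,c\}$ and $\{b,d\}$ so that
$$\mu_a=\mu_c=1-\lambda_d-\varepsilon/2,\qquad\mu_b=\mu_d=\lambda_d+\varepsilon/2.$$
For large $x$, Lemma 2 gives
$$B^*\le1+\frac1\varepsilon+\frac2{\lambda_d\varepsilon}\le\frac C\varepsilon.$$
The numbers $\lambda_d$ and $\eta$ take only finitely many positive values, so all constants can be chosen absolute. Take $\varepsilon=C/M$. ∎

Property $\mathcal P$ of [1] requires each pair of neighbouring queues on a path to be served whenever it holds a packet. On a general graph, we take it to mean that every maximal clique is served whenever it holds a packet.

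**Corollary 7.** The following are equivalent.

1. Some QNB policy satisfies $B_\pi\le CB^*$ for a constant $C$ and every traffic.
2. $G$ has no induced $P_4$ or $C_4$.
3. Some QNB policy satisfies Property $\mathcal P$.

If they hold, then $e(G)=1$. Otherwise $e(G)\ge2$.

*Proof.* Thm. 6 shows that 1 implies 2, and that $e(G)\ge2$ when 2 fails.

Given 2, use the rooted forest and serve every nonempty queue that has no nonempty proper ancestor. This satisfies Property $\mathcal P$.

Given 3, every maximal clique is a work-conserving single server. Lemma 1 then gives $B_\pi\le\sum_Kw_K\le CB^*$, where the sum is over maximal cliques and $C$ is their number. Finally, $e(G)\ge1$ always, because $B^*$ is unbounded over traffics. ∎

## V. Paths and Linear Arrays of Cliques: The Exponent Is Two

The Top-Down policy of [1] scans a path from one end and serves each nonempty queue whose predecessor is not being served. On a linear array it treats each clique as one queue.

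**Theorem 8.** On a path of $n$ links, or a linear array of $n$ cliques, the Top-Down policy satisfies
$$B_\pi\le C_n(1+B^*)^2$$
for every traffic, where $C_n$ depends only on $n$. Consequently $e(G)=2$ for all these graphs when $n\ge4$.

The lower bound is Thm. 6. For the upper bound, we show that a lightly loaded queue passes on only a small part of a burst arriving from its predecessor. Losses at successive links therefore do not raise the exponent. The proof is in Appendix B.

## VI. Chordal Conflict Graphs: An Exponent Linear in $N$

Order a chordal graph as in Sec. II-C. The *priority policy* scans this order and serves each nonempty queue that has no earlier neighbour in service.

**Theorem 9.** On an $N$-vertex chordal graph, the priority policy satisfies
$$B_\pi\le N\big(33(1+B^*)\big)^N$$
for every traffic. In particular, it is throughput optimal and $e(G)\le N$.

The proof, in Appendix C, loses a factor of order $1+B^*$ at each vertex. On some graphs such repeated losses cannot be avoided.

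### A. The Line with Two-Hop Interference

Let $G_N$ have vertices $1,\dots,N$, with distinct $i,j$ adjacent when $|i-j|\le2$. It is chordal and has maximum degree at most four. Throughput optimality leaves a QNB policy on $G_N$ very little freedom.

**Proposition 10.** Let $N\ge46$, and let $\pi$ be a throughput-optimal QNB policy on $G_N$. There is an interval $W$ of at least $(N-14)/6$ vertices with the following property. On the occupancy sets contained in $W$, the policy $\pi$ coincides with the priority policy for either the increasing or the decreasing order of $W$.

*Proof.* We first show that $I(S)\ne\emptyset$ for nonempty $S$. Suppose otherwise. Give each queue of $S$ Bernoulli rate $(1-\varepsilon)/\omega$, where $\omega\le3$ is the size of a largest clique in $S$, and silence the rest. For $\varepsilon\le1/2$, that clique is idle with probability at least $12^{-N}$ in every slot $t\ge1$. For smaller $\varepsilon$ than this probability, (2) contradicts stability.

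*Every triangle has an owner.* Fix a triangle $C$. Starting from $S=V$, repeatedly delete a vertex of $I(S)$, choosing one outside $C$ whenever possible. Stop when a single vertex $v$ remains. If $c\in C$ is deleted from $S$, then $I(S)\subseteq C$, so $I(S)=\{c\}$. Also $I(\{v\})=\{v\}$. Thus
$$\text{for every }c\in C\text{ there is a set }S\ni v\text{ with }I(S)=\{c\}.\tag{5}$$

Give the deleted vertices the rates of Lemma 4 with $Z=\{v\}$. These rates sum to at most $1/8$. Among the cliques containing $v$, let $K$ maximize $\lambda_{K\setminus\{v\}}$. For $0<\varepsilon\le1/4$, give $v$ Bernoulli rate $1-\varepsilon-\lambda_{K\setminus\{v\}}\ge1/2$. Every clique then has load at most $1-\varepsilon$, and $K$ has slack $\varepsilon$.

By Lemma 4, every set $S\ni v$ occurs with frequency at least $\eta$, whatever the value of $\varepsilon$. If $\pi$ left $K$ idle with positive probability on such a set, (2) would give instability for small $\varepsilon$. So $K$ is served whenever $v$ is nonempty.

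By (5), $C\subseteq K$. Hence $K=C$ and $v\in C$. Call $v$ the *owner* of $C$. If $v$ also owned $C'$, then (5) would give $C\subseteq C'$. The $N-2$ triangles therefore have distinct owners.

*Owners line up.* Say that an owner $i$ has type L if its triangle is $\{i-2,i-1,i\}$, and type R if it is $\{i,i+1,i+2\}$. When just two adjacent owners are nonempty, the one that is served must lie in both triangles. This has two consequences.

- If $i$ and $i+2$ are owners and $i$ does not have type R, then $i+2$ has type L.
- If $i$ and $i+1$ are owners and $i$ has type L, then $i+1$ does not have type R.

Only two vertices are not owners, so some interval of at least $(N-2)/3$ vertices consists of owners. Let $i$ be its first vertex not of type R, if there is one. By the two consequences, all its vertices from $i+4$ onward have type L. The interval thus contains a run $W$ of at least $(N-14)/6$ vertices, all of type L or all of type R.

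On a run of type L, a nonempty queue must be served unless one of its two predecessors is served. This is the priority policy for the increasing order. Type R is symmetric. ∎

### B. Delay with Batch Arrivals

**Theorem 11.** Let $N\ge46$, and let $\pi$ be any QNB policy on $G_N$. For every sufficiently large $M$, some traffic satisfies
$$B^*\le M,\qquad B_\pi\ge\frac1{256}\left(\frac M{3N}\right)^{(N-22)/40}.$$
Hence $(N-22)/40\le e(G_N)\le N$.

We choose rates along $W$ so that the slacks of successive cliques decrease geometrically. A burst then travels almost intact to the last clique. The rates also approach 0 or 1 geometrically, so the variances decrease along with the slacks and $B^*$ stays small. The proof is in Appendix D.

### C. Delay with Bernoulli Arrivals

Thms. 6 and 11 use large batches. An unbounded loss remains when packets arrive singly.

**Theorem 12.** There is an absolute constant $c_1>0$ such that, for $N\ge46$, every QNB policy $\pi$ on $G_N$ and every sufficiently large $M$, some Bernoulli traffic satisfies
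$$B^*\le M,\qquad B_\pi\ge c_1M\log M.$$

Unusually long busy periods take the place of the batches. The proof is in Appendix E.

## VII. Conclusion and Future Work

For memoryless single-bit policies under batch arrivals, a constant-factor delay guarantee is possible exactly where Property $\mathcal P$ can be enforced. Stars of cliques have such a guarantee. Longer paths and linear arrays have exponent 2. With two-hop interference, full throughput is still attainable, but the exponent grows linearly with the length of the line.

The lower bounds concern policies that know nothing about the traffic and keep no memory, while the benchmark knows the rates. It would be useful to know how much memory removes the loss. We have not determined $e(G)$ for every chordal graph, or classified the graphs that admit a constant factor under Bernoulli arrivals alone.

## VIII. Appendix

### A. Proof of Lemma 3

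Put $L_0=\beta/\varepsilon$, $r=\beta/x^2$ and $T=\lfloor\tau x\rfloor$. Then $rT\to0$ as $x\to\infty$. We may assume $B_\pi\le L_0/2$, since otherwise the conclusion already holds.

Let $\varphi(y)=y^2$ for $0\le y\le\kappa x$, extended by its tangent line beyond $\kappa x$. This function is convex and increasing, with $\varphi'(y)\le2y$ and $\varphi(y)\le2\kappa xy$. Write $Y=Q_K$, and let $\mathcal F_t$ be the history through the arrivals at time $t$. The conditional drift of $Y$ is at least $-\varepsilon$. By convexity,
$$g(t):=\mathbb E\big[\varphi(Y(t+1))-\varphi(Y(t))\mid\mathcal F_t\big]+2\varepsilon Y(t)\ge0.$$
Since $B_\pi<\infty$, the means $\mathbb EY(n)$ are bounded along a subsequence. Telescoping along it gives
$$\liminf_n\frac1n\sum_{t<n}\mathbb Eg(t)\le2\varepsilon B_\pi.\tag{6}$$

Call a time $t$ *good* if $Q_V(t-1)\le L_0$, a batch arrives at $t$, and none arrived in the preceding $T$ slots. Then
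$$\mathbb P(t\text{ is good})\ge r\big(\mathbb P(Q_V(t-1)\le L_0)-rT\big).$$
By Markov's inequality, the long-run average of these probabilities is at least $r/4$ for large $x$. The intervals $[t,t+T)$ starting at good times are disjoint.

At a good time the system is in an $(x,L_0+N)$-state. With probability at least $1-rT$, no batch arrives in the next $T$ slots. Conditionally on this, the system evolves as the background system. The hypothesis and Jensen's inequality give, at a good time $t$,
$$\mathbb E\Big[\sum_{s=t}^{t+T-1}g(s)\,\Big|\,\mathcal F_t\Big]\ge(1-rT)\kappa^2x^2-(L_0+N)^2\ge\frac{\kappa^2x^2}2$$
for large $x$. Since $g\ge0$, the left side of (6) is at least $(r/4)\kappa^2x^2/2=\beta\kappa^2/8$. ∎

### B. Proof of Theorem 8

Merge each clique of the array into one queue, and add a silent queue $0$. Put
$$H=1+B^*,\qquad u_i=\lambda_i(1-\lambda_i),\qquad\varepsilon_i=1-\lambda_{i-1}-\lambda_i.$$
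By (1) and (3),
$$u_i\le\sigma_i^2\le2H\varepsilon_i,\qquad\sigma_{i-1}^2\le2H\varepsilon_i.\tag{7}$$

Fix $t$, and let $Z_i(k)=A_i(t-k,t]-\lambda_ik$. For $\gamma>0$, define
$$R_i(\gamma)=\max_{0\le k\le t}\big(Q_i(t-k)-\gamma k\big),\qquad X_i(\gamma)=\max_{0\le k\le t}\big(|Z_i(k)|-\gamma k\big).$$
Kingman's bound [10] states that a random walk with drift $-\gamma$ and step variance $\sigma^2$ has expected maximum at most $\sigma^2/(2\gamma)$. Applying it to both signs gives $\mathbb EX_i(\gamma)\le\sigma_i^2/\gamma$.

We prove by induction that, with $a_i$ depending only on $i$,
$$\mathbb ER_i(\gamma)\le a_i\left(H^2+\frac{\sigma_i^2+Hu_i}\gamma\right)\qquad\text{for all }\gamma>0.\tag{8}$$
This holds for $i=0$ with $a_0=0$. For $i\ge1$, the function $R_i$ is nonincreasing, and (7) gives $(\sigma_i^2+Hu_i)/\varepsilon_i\le4H^2$. At the cost of a factor 5 in $a_i$, we may therefore assume $\gamma\le\varepsilon_i$. Set
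$$\mu=1-\lambda_{i-1}=\lambda_i+\varepsilon_i,\qquad\xi=(\lambda_i+\gamma)/\mu\in(0,1].$$

Given $k$, let $m\ge k$ be least with $Q_i(t-m)=0$. Let $F$ count the slots among $t-m,\dots,t-k-1$ in which queue $i-1$ has no departure. Queue $i$ has at least $F-1\ge\xi F-1$ departures in these slots. Moreover,
$$F\ge m-k-A_{i-1}(t-m,t-k]-Q_{i-1}(t-m).$$
Since $\lambda_i-\xi\mu=-\gamma$, it follows that
$$\begin{aligned}Q_i(t-k)\le{}&1-\gamma(m-k)+|Z_i(m)|+|Z_i(k)|\\&+\xi\big(|Z_{i-1}(m)|+|Z_{i-1}(k)|+Q_{i-1}(t-m)\big).\end{aligned}$$
Bound each of the last five terms using $X$ or $R$, allowing each a linear part of at most $\gamma m/5$. This yields
$$R_i(\gamma)\le1+2X_i\!\left(\frac\gamma5\right)+2\xi X_{i-1}\!\left(\frac\gamma{5\xi}\right)+\xi R_{i-1}\!\left(\frac\gamma{5\xi}\right).$$
Taking expectations and using the induction hypothesis,
$$\mathbb ER_i(\gamma)\le1+\frac{10\sigma_i^2}\gamma+a_{i-1}H^2+(10+5a_{i-1})\frac{\xi^2(\sigma_{i-1}^2+Hu_{i-1})}\gamma.$$

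Now $u_{i-1}=\mu(1-\mu)$, and both $\varepsilon_i/\mu$ and $1-\mu$ are at most $1-\lambda_i$. By (7) and $\xi^2\le\xi$,
$$\xi^2(\sigma_{i-1}^2+Hu_{i-1})\le H(\lambda_i+\gamma)\left(\frac{2\varepsilon_i}\mu+1-\mu\right)\le3H(u_i+\gamma).$$
This proves (8). Finally, $\mathbb EQ_i(t)\le\mathbb ER_i(\varepsilon_i)\le5a_iH^2$ for every $t$. Summing over $i$ completes the proof. ∎

### C. Proof of Theorem 9

Let the order be $v_1,\dots,v_N$. Let $J_i$ be the set of earlier neighbours of $v_i$, and put $K_i=J_i\cup\{v_i\}$. The clique $K_i$ is served whenever $v_i$ is nonempty. If $J_i\ne\emptyset$ and $v_l$ is its last vertex, then $J_i\subseteq K_l$.

If $s\le t$ is the last time at which $v_i$ is empty, then
$$Q_{K_i}(t)\le Q_{J_i}(s)+A_{K_i}(s,t]-(t-s)+1.\tag{9}$$
Such an $s$ exists because $Q(0)=0$. Choose $z>0$ and $\rho<1$ with $\mathbb Ee^{z(A_{K_i}(1)-1)}\le\rho$ for all $i$. Summing over the possible values of $s$, and using the independence of later arrivals, gives
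$$\mathbb Ee^{zQ_{K_i}(t)}\le e^z\sum_{s\le t}\rho^{t-s}\,\mathbb Ee^{zQ_{J_i}(s)}.$$
By induction on $i$, these moments are bounded in $t$. Thus (4) applies to every clique.

Write $v,J,K$ for $v_i,J_i,K_i$, and suppose $J\ne\emptyset$. Since $K$ is idle only when $v$ is empty, $Q_KU_K=Q_JU_K$. We bound this quantity in two ways.

- Since $U_K\le U_J$, identity (4) for $J$ gives $\overline{Q_JU_K}\le\varepsilon_J\overline{Q_J}$.
- For $t\ge1$, idleness of $K$ implies $A_v(t)=0$, and $A_v(t)$ is independent of $Q_J(t)$. Hence $\overline{Q_JU_K}\le\mathbb P(A_v=0)\,\overline{Q_J}$.

Therefore
$$\overline{Q_K}\le B^*+f\,\overline{Q_J},\qquad f=\frac{\min\{\varepsilon_J,\ \mathbb P(A_v=0)\}}{\varepsilon_K}.$$

If $\varepsilon_K\ge1/2$, then $f\le2$. Otherwise $\lambda_J\ge1/4$ or $\lambda_v\ge1/4$. In the first case (1) gives $\varepsilon_J\le4\sigma_J^2$. In the second, Chebyshev's inequality gives $\mathbb P(A_v=0)\le16\sigma_v^2$. In both cases $f\le32B^*$ by (3).

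Thus $\overline{Q_K}\le B^*+32(1+B^*)\overline{Q_J}$, which also holds when $J=\emptyset$. Induction gives $\overline{Q_{K_i}}\le(33(1+B^*))^i$. Sum over $i$. ∎

### D. Proof of Theorem 11

If $\pi$ is not throughput optimal, some traffic has $B^*<\infty=B_\pi$, and there is nothing to prove. Otherwise take $W$ from Prop. 10, listed in priority order.

Silence every fourth vertex of $W$ and all vertices outside $W$. Call the remaining vertices $v_1,\dots,v_k$. Then $k\ge(N-14)/8\ge4$. On them, $\pi$ is the priority policy, and the cliques of Appendix C are
$$K_1=\{v_1\},\qquad K_i=\begin{cases}\{v_{i-2},v_{i-1},v_i\}&\text{if }3\mid i,\\\{v_{i-1},v_i\}&\text{for other }i\ge2.\end{cases}$$
Every clique among these vertices lies in some $K_i$.

*The traffic.* Fix $0<\theta\le1/(2k)$ and put $\varepsilon_i=\theta^{i-1}$. With the convention $\lambda_0=0$, give $v_i$ the Bernoulli rate $\lambda_i$ defined by
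$$\begin{aligned}\lambda_{3j}&=\varepsilon_{3j-1}-\varepsilon_{3j}&&(j\ge1),\\\lambda_{3j+1}&=1-\varepsilon_{3j+1}-\lambda_{3j}&&(j\ge0),\\\lambda_{3j+2}&=\lambda_{3j}+\varepsilon_{3j+1}-\varepsilon_{3j+2}&&(j\ge0).\end{aligned}$$
These rates lie in $[0,1]$, we have $\lambda_1=0$, and $K_i$ has slack exactly $\varepsilon_i$. Add the batches of Lemma 3 at $b=v_1$, with $\beta=1$.

*The benchmark.* For $j\ge1$, each of $\lambda_{3j}$, $1-\lambda_{3j+1}$ and $\lambda_{3j+2}$ is at most $\varepsilon_{3j-1}$. Also $1-\lambda_2=\theta$. Hence $\sigma_i^2\le\theta^{i-4}$ for all $i\ge2$.

Define $\mu_i$ by adding $\theta^{i+1}/3$ to the background rate $\lambda_i$. This adds at most $\varepsilon_l$ to the load of $K_l$, so $\mu\in\Lambda$. In Lemma 2, each $i\ge2$ contributes at most $3\theta^{-5}$. For large $x$, queue $v_1$ contributes at most $6\theta^{-2}\le3\theta^{-5}$. Therefore
$$B^*\le3k\theta^{-5}.\tag{10}$$

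*One burst.* Start the background system in an $(x,L)$-state. Put $t_1=0$ and $t_i=\lfloor x/\varepsilon_{i-1}\rfloor$ for $i\ge2$, and let $\Delta=x^{2/3}$. By Hoeffding's inequality and a union bound, with probability tending to 1 as $x\to\infty$,
$$\big|A_{K_i}(s,t]-(1-\varepsilon_i)(t-s)\big|\le\Delta\qquad\text{for all }i\text{ and }0\le s\le t\le t_k.$$
Work on this event. We claim that, for $t\le t_k$,
$$Q_{K_i}(t)\le(x+L-\varepsilon_it)^++i(\Delta+1).\tag{11}$$
If $v_i$ is nonempty throughout $[0,t]$, then $K_i$ is always served and (11) is immediate. Otherwise (11) follows from (9) by induction on $i$, because the slacks decrease.

By (11), every $v_l$ with $l<i$ holds $o(x)$ packets at time $t_i$. Here $o(x)$ is uniform over $(x,L)$-states. On the other hand, $K_i$ contains $v_{i-1}$ and loses at most one packet per slot. Hence
$$Q_{K_i}(t_i)\ge Q_{v_{i-1}}(t_{i-1})-\varepsilon_it_i-\Delta\ge Q_{v_{i-1}}(t_{i-1})-\theta x-o(x).$$
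All but $o(x)$ of these packets are at $v_i$. Induction gives
$$Q_{v_k}(t_k)\ge\big(1-(k-1)\theta\big)x-o(x)\ge x/3$$
for large $x$.

Since $k\ge4$, we have $v_1\notin K_k$. Lemma 3 therefore applies with $K=K_k$, $\tau=1/\varepsilon_{k-1}$ and $\kappa=1/4$. It gives
$$B_\pi\ge\theta^{-(k-1)}/256.$$
Choose $\theta=(3k/M)^{1/5}$, which is at most $1/(2k)$ for large $M$. The theorem follows from (10), $k\le N$ and $(k-1)/5\ge(N-22)/40$. ∎

### E. Proof of Theorem 12

We may again assume that $\pi$ is throughput optimal. Use only the queues $v_1,\dots,v_4$ of Appendix D. They form a triangle $\{v_1,v_2,v_3\}$ and an edge $K=\{v_3,v_4\}$. Queue $v_3$ is never served while $v_1$ or $v_2$ is nonempty.

For a large integer $\ell$, take the Bernoulli rates
$$\lambda_1=\lambda_2=\frac12-\frac1\ell,\qquad\lambda_3=\frac1\ell,\qquad\lambda_4=1-\frac1\ell-\frac1{\ell^2}.$$
The triangle has slack $1/\ell$, and $K$ has slack $1/\ell^2$. Add $1/(3\ell)$ to the first two rates and $1/(3\ell^2)$ to the last two. Lemma 2 then gives $B^*\le11\ell$.

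Fix $t\ge\ell^3$, and divide $(t-\ell^3,t]$ into $\ell$ blocks of length $\ell^2$. Consider the walk with steps $A_{v_1}+A_{v_2}-1$. Call a block *rising* if the following all hold during it:

- the walk never falls more than $\ell/2$ below its starting value;
- the walk ends at least $\ell$ above its starting value;
- queue $v_3$ receives at least $\ell/2$ packets.

By Donsker's theorem, the walk over a block, divided by $\ell$, converges to Brownian motion with drift $-2$ and variance $1/2$. The third condition has probability tending to 1. For large $\ell$, the blocks are therefore independently rising with probability at least some absolute constant $p_0\in(0,1/2]$.

Put $m=\lfloor\log\ell/(2\log(1/p_0))\rfloor$. Each of $\lfloor\ell/m\rfloor$ disjoint groups of $m$ consecutive blocks consists entirely of rising blocks with probability at least $\ell^{-1/2}$. With probability tending to 1, some group does.

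The pair $\{v_1,v_2\}$ is nonempty throughout the last $m-1$ blocks of such a group. At the end of the group, $v_3$ therefore holds at least $(m-1)\ell/2$ packets. Since $K$ loses at most one packet per slot, on this event
$$Q_K(t)\ge\frac{(m-1)\ell}2-\ell-\max_{k\le\ell^3}\big|A_K(t-k,t]-\lambda_Kk\big|.$$
We have $\sigma_K^2\le3/\ell$, so Doob's inequality bounds the expected maximum by $4\ell$. Hence
$$\mathbb EQ_K(t)\ge(1-o(1))\frac{(m-1)\ell}2-5\ell=\Omega(\ell\log\ell),$$
uniformly in $t\ge\ell^3$. Take $\ell=\lfloor M/11\rfloor$. ∎

## References

[1] A. Mohan, A. Gopalan and A. Kumar, "Throughput optimal decentralized scheduling with single-bit state feedback for a class of queueing systems," arXiv:2002.08141, 2020.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Control*, vol. 37, 1992.

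[3] L. Tassiulas and A. Ephremides, "Dynamic scheduling for minimum delay in tandem and parallel constrained queueing models," *Ann. Oper. Res.*, vol. 48, 1994.

[4] Q. Li and R. Negi, "Scheduling in multi-hop wireless networks with priorities," arXiv:0901.2922, 2009.

[5] N. McKeown, A. Mekkittikul, V. Anantharam and J. Walrand, "Achieving 100% throughput in an input-queued switch," *IEEE Trans. Commun.*, vol. 47, 1999.

[6] I. Keslassy, R. Zhang-Shen and N. McKeown, "Maximum size matching is unstable for any packet switch," *IEEE Commun. Lett.*, vol. 7, 2003.

[7] M. G. Markakis, E. Modiano and J. N. Tsitsiklis, "Max-Weight scheduling in queueing networks with heavy-tailed traffic," *IEEE/ACM Trans. Netw.*, vol. 22, 2014.

[8] M. G. Markakis, E. Modiano and J. N. Tsitsiklis, "Delay analysis of the Max-Weight policy under heavy-tailed traffic via fluid approximations," *Math. Oper. Res.*, vol. 43, 2018.

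[9] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *J. Appl. Probab.*, vol. 24, 1987.

[10] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[11] M. C. Golumbic, *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[12] V. Chvátal, "On certain polytopes associated with graphs," *J. Combin. Theory Ser. B*, vol. 18, 1975.

[13] E. S. Wolk, "A note on 'The comparability graph of a tree'," *Proc. Amer. Math. Soc.*, vol. 16, 1965.
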